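# How Often Can We Name the Winner? Tight Bounds for Max Discovery from Random Votes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system that looks for the best of $n$ objects must often decide on too few votes to be sure. We ask how often it can be right. We use the model on which Guo, Parameswaran and Garcia-Molina tested their heuristics: $v$ votes fall on uniformly random pairs, and each is correct independently with a fixed probability $p>1/2$. Let $\rho=v/\binom n2$. For $v\ge n/2$ and $\rho\le1$, we show that the best achievable probability of naming the maximum is

$$\rho\,\ln(e/\rho)\,\Big(\frac{2p-1}{p}\Big)^{\log^*(1/\rho)},$$

up to factors that depend only on $p$. Here $\log^*$ is the iterated logarithm. For $p<1$ we also determine the value of $b$ further votes chosen by the system. The same formula holds with $\rho$ replaced by $\min(1,\rho\sqrt{b+1})$ if they are issued in one batch, and by $\min(1,\rho(b+1))$ if they are issued adaptively. All three rates are attained by randomized polynomial-time strategies that do not know $p$.

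## 1. INTRODUCTION

Suppose that a catalog holds ten thousand photographs of a landmark, and we want the best one for its front page. We show random pairs to workers, who sometimes prefer the worse photograph. After a million votes, about 2% of the pairs have been compared, and the two best photographs have probably never met. We must still pick one, perhaps after buying a few more votes.

Guo, Parameswaran and Garcia-Molina [9] identified two problems in this situation:

- *Judgment Problem*: name the maximum from the votes at hand.
- *Next Votes Problem*: spend a budget of additional votes, and then name the maximum.

They gave an optimal Maximum Likelihood (ML) formulation of each, showed that both are NP-hard, and compared several heuristics on uniformly random votes. They evaluated ML only for five or seven objects. For larger instances, their experiments rank the heuristics but do not show how much is achievable.

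In this paper we determine the success probability of the optimal strategy in their experimental model, up to constant factors. The answer has an unexpected form, which can be explained informally as follows. Let $\rho<1$ be the average number of votes per pair. Repeated elimination narrows the field to about $N=1/\rho$ objects, and a blind guess among them succeeds with probability of order $\rho$. Each of these objects typically has only a constant number of votes against the others, but a few have unusually strong records.

The best direct record has about $\ln N/\ln\ln N$ wins. If we also count the objects beaten by those that were beaten, the best record grows to $\ln N/\ln\ln\ln N$. Each further level of indirect evidence takes one more logarithm of the denominator. We show that each level also discounts the evidence by the factor $(2p-1)/p$, where $p$ is the worker accuracy. The two effects balance at about $\log^*N$ levels.

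Our results assume a fixed $p$ and at least $n/2$ uniformly random initial votes. They are the following:

- We determine the optimal success probability for the Judgment Problem up to a constant factor, for $1/2<p\le1$ (Theorem 1). In particular, as $\rho\to0$, no constant multiple of noisy random votes is as good as the original number of error-free ones.
- We show that on a forest of votes, the ML score is bounded by a Katz centrality with damping factor $(2p-1)/p$. We construct trees on which this bound is tight up to a constant (Lemmas 1 and 5).
- We determine the optimal success probability for the Next Votes Problem up to a constant factor, for $1/2<p<1$ (Theorem 3). One batch of $b$ chosen votes acts like *multiplying* the number of random votes by $\sqrt{b+1}$. With adaptive choices the multiplier is $b+1$.
- We deduce that, for such $p$, the Complete Tournament heuristic of [9] with ML scoring is within a constant factor of the best one-batch strategy, on average over the initial votes.

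We discuss earlier work in Section 4.

## 2. JUDGMENT PROBLEM

### 2.1 Problem Setup

**Objects and Votes:** There are $n\ge2$ objects, whose true ranking is a uniformly random permutation. Each of $v$ votes compares a uniformly random pair and is correct with probability $p\in(1/2,1]$. All these choices are independent. The *edge coverage* is $\rho=v/\binom n2$. We assume $v\ge n/2$, so $\rho\ge1/n$.

**Representation:** The *vote graph* has an arc $w\to u$ for each vote saying that $u$ is greater than $w$. Components and cycles refer to the underlying undirected multigraph, so two votes on one pair form a cycle. A component that is not a tree is *cyclic*.

> PROBLEM 1 (JUDGMENT). *Given the vote graph, name the maximum.*

Let $P^*(n,v)$ be the largest achievable success probability, called Precision at 1 in [9]. It is attained by the ML strategy, which names the object with the largest posterior probability of being the maximum.

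**Notation:** Put
$$\kappa=\frac{2p-1}{p}=1-\frac{1-p}{p}.$$
Let $z_0=1$, $z_{j+1}=e^{z_j}$, and $\log^*y=\min\{j:z_j\ge y\}$. Define
$$g(L)=L\,\kappa^{\log^*L}\quad(L\ge1),\qquad \Psi(x)=x\ln(e/x)\,\kappa^{\log^*(1/x)}\quad(0<x\le1),$$
and $\Psi(x)=1$ for $x>1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. An *absolute* constant does not depend on $p$.

Multiplying a number by a constant, or taking its logarithm, changes its $\log^*$ by a bounded amount. Hence $\Psi(x)\asymp\Psi(x')$ whenever $x\asymp x'$, and
$$\Psi(x)\asymp x\,g(L)\qquad\text{if } x\le1,\ L\ge1,\ L\asymp\ln(e/x).\tag{1}$$

THEOREM 1. *(Value of Random Votes) Fix $1/2<p\le1$. For all $n\ge2$ and $v\ge n/2$,*
$$P^*(n,v)\asymp\Psi(\rho).$$
*The lower bound is attained by a randomized polynomial-time strategy that does not use $p$.*

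We prove the upper bound in Section 2.3 and the lower bound in Section 2.4.

### 2.2 Maximum Likelihood on Trees

**Preliminaries:** Let $G$ be a vote graph on $N$ objects. We generate a uniform ranking by giving each object $u$ an independent exponential *time* $X_u$ of rate 1, with earlier meaning greater. A wrong vote is $1-\kappa$ times as likely as a correct one. The posterior law $P_G$ of the times therefore has density proportional to
$$\prod_u e^{-x_u}\prod_{w\to u}\big(1-\kappa\,\mathbf 1[x_w<x_u]\big).\tag{2}$$

Different components are independent under $P_G$. The second product in (2) depends only on the ranking, and under the prior the ranking is independent of the sorted list of times. Consequently,
$$\text{the earliest time in a union of components with $k$ objects is exponential of rate $k$.}\tag{3}$$

Let $f_u$ be the density of $X_u$, and let $S_u(t)=P_G(X_u>t)$. Let $\nu_u$ be the law under which $X_u=0$ and the other times have law $P_{G-u}$. At $x_u=0$, the joint density equals $f_u(0)$ times the density of $P_{G-u}$. Under the prior, setting $X_u=0$ gives the same random ranking as conditioning on $u$ being the maximum, an event of probability $1/N$. So for every event $A$ determined by the ranking,
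$$P_G(u\text{ is the maximum},\,A)=\frac{f_u(0)\,\nu_u(A)}{N}.\tag{4}$$
In particular, the ML score of $u$ is $f_u(0)/N$.

**A Damped Score:** Let $\Gamma_u$ be the component of $u$. If $\Gamma_u$ is a tree, let $T_u$ be the subtree, rooted at $u$, of all objects with a directed path to $u$. Set
$$H_u=\sum_{w\in T_u}\kappa^{\operatorname{depth}(w)}=1+\kappa\sum_{w\to u}H_w .$$
This is Katz's centrality [10] with damping factor $\kappa$. If $\Gamma_u$ is cyclic, set $H_u=|\Gamma_u|$. In both cases $H_u\ge1$.

LEMMA 1. *(Damping)*

*(a) If $\Gamma_u$ is a tree, then $f_u(t+s)\ge e^{-H_us}f_u(t)$ and $f_u(t)\le H_uS_u(t)$ for all $s,t\ge0$.*

*(b) For every $u$ we have $f_u(0)\le H_u$, and $\nu_w(X_u\le t)\le H_ut$ for every $w\ne u$.*

PROOF. (a) We use induction on $|\Gamma_u|$. The components of $\Gamma_u-u$, which we call the *branches* of $u$, are independent under $P_{G-u}$. Integrating them out of (2) gives
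$$f_u(t)\ \propto\ e^{-t}\prod_{w\to u}\big(1-\kappa+\kappa S_w(t)\big)\prod_{u\to w}\big(1-\kappa S_w(t)\big),\tag{5}$$
where each $S_w$ is computed in $G-u$. The last product is nondecreasing in $t$. If $w\to u$, then $H_w$ is the same in $G$ and $G-u$, and the induction hypothesis gives
$$-\frac{d}{dt}\ln(1-\kappa+\kappa S_w)=\frac{\kappa f_w}{1-\kappa+\kappa S_w}\le\frac{\kappa f_w}{S_w}\le\kappa H_w .$$
Thus $f_u$ decays at exponential rate at most $1+\kappa\sum_{w\to u}H_w=H_u$. This is the first inequality, and integrating it over $s$ gives the second.

(b) If $\Gamma_u$ is a tree, apply (a) in $G$ and in $G-w$. Deleting an object from a tree cannot increase $H_u$. If $\Gamma_u$ is cyclic, apply (4) to $\Gamma_u$ alone for the first claim, and (3) in $G-w$ for the second. □

For example, let $p=0.75$, so that $\kappa=2/3$. If a component consists of one object beating $k$ others, then (5) gives that object $f_u(0)=\kappa(k+1)/(1-(1-\kappa)^{k+1})$. For $k=10$ its ML score is about $7.3/N$. The head of a chain of ten votes has ML score below $3/N$, by the lemma. The undamped PageRank heuristic of [9] gives both objects the score $11/N$.

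### 2.3 Upper Bound

We next bound the damped scores that occur in a random graph. Large trees are rare, and so are large degrees. For a rooted tree $T$ in which $w$ has $d_w$ children, we measure both by
$$\operatorname{cost}(T)=|T|+\sum_w d_w\ln d_w,\qquad\text{with } 0\ln0=0 .$$

LEMMA 2. *(Score versus Cost) If $\operatorname{cost}(T)\le L$, then $\sum_{w\in T}\kappa^{\operatorname{depth}(w)}\le Cg(L)$.*

PROOF. Let $n_\ell$ be the number of vertices at depth $\ell$, and put $a_\ell=2L/n_\ell$ for each nonempty level. If level $\ell+1$ is nonempty, convexity of $d\ln d$ gives $n_{\ell+1}\ln(n_{\ell+1}/n_\ell)\le L$. Hence
$$a_\ell\le a_{\ell+1}e^{a_{\ell+1}/2}\le e^{a_{\ell+1}}.$$
Let $\lambda=\log^*L$. If $\lambda\ge1$, then $a_0=2L>z_{\lambda-1}$. By induction, $a_\ell\ge z_{\lambda-1-\ell}$ for every nonempty level $\ell<\lambda$. The remaining levels hold at most $L$ vertices in total. Therefore
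$$\sum_\ell\kappa^\ell n_\ell\le L\kappa^\lambda\Big(1+2\sum_{j\ge0}\frac{\kappa^{-j-1}}{z_j}\Big),$$
and the series converges. □

Taking $T$ to be a single vertex shows that $g(L)\ge c$ for all $L\ge1$.

**Revealing the Top Objects:** Suppose $\rho\le1/60$, and let $N=\lfloor1/(60\rho)\rfloor$. Then $1/(120\rho)\le N\le n$. In all our upper bounds, an oracle tells the strategy the set of the $N$ greatest objects and the exact rank of every other object. This can only help.

Let $G$ be the vote graph induced on the top $N$ objects. Given the oracle's information, any vote outside $G$ has a known correct answer and is independent of the ranking within $G$. So the posterior of that ranking is given by $P_G$.

Fix $L\ge2$. Call an object $u$ in a tree component of $G$ *ordinary* if $\operatorname{cost}(T_u)\le L$, and *exceptional* otherwise. Put
$$Y=\sum_{u\text{ exceptional}}H_u^2,\qquad Z=\sum_{u:\ \Gamma_u\text{ cyclic}}H_u^2 .$$

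LEMMA 3. *(Scores of the Top Objects) There is a number $\theta\le Cg(L)$ such that $H_u\le\theta$ for all ordinary $u$. Moreover,*
$$E\,Y\le CNe^{-L}g(L)^2,\qquad E\,Z\le C,\qquad E\sum_u|\Gamma_u|\le CN .$$

PROOF. The first claim is Lemma 2. For the rest, condition on the set of top objects, which is independent of the pairs voted on, and fix $u$ in it.

For any list of $j$ pairs, with repetitions allowed, the probability that $j$ distinct votes fall on them is at most $\rho^j$. An *embedding* consists of a rooted tree with ordered children and an injection into $G$ that sends the root to $u$ and each edge to a voted pair. There are at most $4^{k-1}$ such trees on $k$ vertices. So the expected number of embeddings of size $k$ is at most $(4N\rho)^{k-1}\le15^{1-k}$.

A component has a spanning tree, and a cyclic component has at least one more vote. Hence
$$P(|\Gamma_u|=k)\le15^{1-k},\qquad P(|\Gamma_u|=k,\ \Gamma_u\text{ cyclic})\le15^{1-k}k^2\rho .$$
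Summing over $k$ and $u$, and using $N\rho\le1$, proves the last two bounds.

If $\Gamma_u$ is a tree, the orderings of the children in $T_u$ give $\prod_wd_w!$ different embeddings. Since $d^d\le e^dd!$, we have $e^{\operatorname{cost}(T_u)}\le e^{2|T_u|}\prod_wd_w!$. Thus
$$E\big[e^{\operatorname{cost}(T_u)};\ \Gamma_u\text{ is a tree}\big]\le\sum_{k\ge1}e^{2k}15^{1-k}\le2e^2 .$$
If $y=\operatorname{cost}(T_u)>L$, Lemma 2 gives $H_u\le Cg(y)\le Cg(L)\,y/L$. Also $(y/L)^2\le e^{y-L}$, because $y\ge L\ge2$. The bound on $E\,Y$ follows. □

PROOF OF THEOREM 1, UPPER BOUND. If $\rho>1/60$, then $\Psi(\rho)\ge c$ and there is nothing to prove. Otherwise take $L=2\ln(e/\rho)$, so that $Ne^{-L}\le1$. By (4) and Lemmas 1 and 3,
$$P^*(n,v)\le\frac{E\max_uH_u}{N}\le\frac{\theta+\sqrt{E\,Y+E\,Z}}{N}\le C\rho\,g(L).$$
Now apply (1). □

### 2.4 Matching Strategies

We first replace the oracle by an elimination procedure. We then search the survivors for a particular tree.

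**Halving Strategy:** A *$\sigma$-sample* on a set of objects has one vote on each pair with probability $\sigma$ and none otherwise, independently across pairs. Strategy 1 is a variant of the Iterative heuristic of [9]. It scores objects only against a few *referees*, which it then discards, so no vote is used twice.

> **Strategy 1** Halving
>
> **Require:** a set $A$ of objects, a $\sigma$-sample on $A$
> **Ensure:** a set of survivors
>
> **while** $m=|A|\ge4/\sigma$ **do**
> 1. Choose $r=\lfloor\sqrt{m/\sigma}\rfloor$ referees from $A$ uniformly at random.
> 2. Score each other object of $A$ by its wins minus its losses against the referees.
> 3. Replace $A$ by the $\lceil m/2\rceil$ non-referees with the highest scores, breaking ties at random.
>
> **return** $A$

Step 3 is possible because $r\le m/2$. If we start with $m_0$ objects, the number $N$ of survivors is not random, and $\min(2,\sigma m_0)\le\sigma N<4$. The strategy never examines a pair of final survivors. So, given the true ranking and the set of survivors, the votes among the survivors still form a $\sigma$-sample.

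LEMMA 4. *(Survival) For every $\sigma\in(0,1]$ and every true ranking, the greatest object of $A$ survives Strategy 1 with probability at least $c$.*

PROOF. Put $\gamma=2p-1$. Consider a round with $m$ objects, the greatest of which is $o$. Call an object $u$ *far* if at least $(m-2)/4$ of the current objects lie strictly between $o$ and $u$.

Fix a far $u$, and condition on neither $o$ nor $u$ being a referee. The number $h$ of referees between them is hypergeometric, with mean at least $r/4$ and variance at most $r/4$. Let $\Delta$ be the score of $o$ minus that of $u$. Given the referees, $\Delta$ has mean $2\sigma\gamma h$ and variance at most $2\sigma r$. So $E\Delta\ge\sigma\gamma r/2$ and $\operatorname{Var}\Delta\le3\sigma r$. Chebyshev's inequality gives $P(\Delta\le0)\le12/(\sigma\gamma^2r)$.

At most $(m+1)/4$ objects other than $o$ are not far. If $o$ is eliminated on its score, then at least $(m-1)/4$ far objects have $\Delta\le0$. By Markov's inequality and $r\ge\frac12\sqrt{m/\sigma}$, we lose $o$ in this round with probability at most
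$$\frac rm+\frac{48}{\sigma\gamma^2r}\le\frac{97}{\gamma^2\sqrt{\sigma m}} .$$

Also, $o$ survives the round with probability at least $1/2$. To see this, move $o$ to a uniformly random rank among the current objects. We can couple the votes so that the only change is that some wins of $o$ become losses, which cannot help $o$. An object of uniformly random rank survives with probability $\lceil m/2\rceil/m$.

Each round shrinks $m$ by a factor of at least $3/2$. So $o$ survives all rounds with probability at least
$$\prod_{j\ge0}\max\Big(\tfrac12,\ 1-97\gamma^{-2}(2/3)^{j/2}\Big)>0 .\qquad□$$

**Towers:** Fix an absolute constant $L_0>z_2^3$ such that $L\ge2(\ln L)^8$ for all $L\ge L_0$. For real $L\ge1$ we define a rooted tree $\operatorname{Tower}(L)$, with all arcs directed toward the root.

- If $L<L_0$, it is a single vertex.
- Otherwise, let $T'=\operatorname{Tower}((\ln L)^2)$ and $k=\lfloor(L-1)/|T'|\rfloor$. Take $k$ copies of $T'$ and join their roots to a new root.

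For such a tree $T$, let $\varphi(T)$ be the value $f_u(0)$ at its root when $T$ is a component of the vote graph. Let $\beta(T)=|\operatorname{Aut}T|\prod_{w\in T}|T_w|$. This quantity governs how rarely $T$ occurs.

LEMMA 5. *(Towers) Let $T=\operatorname{Tower}(L)$.*

*(a) $L/L_0\le|T|\le L$, and the height of $T$ is at most $\log^*L$.*

*(b) $\beta(T)\le e^{C_0|T|}$ for an absolute constant $C_0$.*

*(c) $\varphi(T)\ge c\,g(L)$.*

PROOF. All three claims are clear for $L<L_0$. For $L\ge L_0$, write $s=|T'|$.

(a) By induction, $s\le(\ln L)^2$, so $s^4\le L/2$. Thus $L/2\le L-s\le|T|\le L$, and $k\ge(L-1-s)/s\ge s^3$.

For the height, we show by induction that $L\le z_j^3$ implies height at most $j$. If $L_0\le L\le z_j^3$, then $j\ge3$, and so $(\ln L)^2\le9z_{j-1}^2\le z_{j-1}^3$. This is the inductive step. Now take $j=\log^*L$.

(b) We have $\beta(T)=k!\,|T|\,\beta(T')^k\le L^{2k}\beta(T')^k$. Since $|T|\ge ks$ and $s\ge(\ln L)^2/L_0$,
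$$\frac{\ln\beta(T)}{|T|}\le\frac{\ln\beta(T')}{|T'|}+\frac{2L_0}{\ln L}.$$
Each step of the recursion divides $\ln L$ by at least 4. So the added terms sum to at most an absolute constant.

(c) Let $F$ be the distribution function of the root's time in $T'$, and put $\varphi'=\varphi(T')$. By (5),
$$\frac1{\varphi(T)}=\int_0^\infty e^{-t}\,(1-\kappa F(t))^k\,dt .$$
In particular, $\varphi\ge1$ for every tower. The root of $T'$ has damped score at most $s$, so Lemma 1(a) gives $F'(t)\ge\varphi'e^{-st}\ge\varphi'(1-st)$. Hence
$$F(t)\ge\varphi't\Big(1-\frac1{2s}\Big)\ \text{ for }t\le s^{-2},\qquad F(t)\ge\frac1{2s^2}\ \text{ for }t\ge s^{-2}.$$
Split the integral at $s^{-2}$ and use $1-y\le e^{-y}$. Since $\varphi'\le s$, we obtain
$$\frac{\kappa k\varphi'}{\varphi(T)}\le1+\frac1s+ks\,e^{-\kappa k/(2s^2)}\le1+\frac Cs .$$
The last step uses $s\le k^{1/3}$ and the boundedness of $k^2e^{-\kappa k^{1/3}/2}$. Since $|T|\le ks(1+1/s)$, it follows that
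$$\frac{\varphi(T)}{|T|}\ge\kappa\,e^{-C/s}\,\frac{\varphi(T')}{|T'|}.$$
Sizes at least double from one level of the recursion to the next, so the factors $e^{-C/s}$ have product at least $c$. Thus $\varphi(T)\ge c\,\kappa^{\operatorname{height}(T)}|T|$, and (a) finishes the proof. □

**Tower Strategy:** Strategy 2 returns a shortlist of at most $K$ objects. The Judgment Problem needs $K=1$, and Section 3 uses larger lists. The numbers $\varepsilon$ and $x_0$ are small absolute constants fixed in the proof.

> **Strategy 2** Tower
>
> **Require:** $n$ objects, $v$ votes, list size $K\ge1$
> **Ensure:** a list of at most $K$ objects
>
> 1. Draw $V$ from the Poisson distribution with mean $v/2$. If $V>v$, return one uniformly random object.
> 2. Put the votes in random order and take the first $V$. Keep only the first of these on each pair.
> 3. Run Strategy 1 on the kept votes, with $\sigma=1-e^{-\rho/2}$.
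> 4. Let $x=\rho K$. If $x\ge x_0$, return $K$ random survivors, or all survivors if there are fewer.
> 5. Otherwise let $T=\operatorname{Tower}(\varepsilon\ln(1/x))$. In the graph of kept votes among the survivors, find the components isomorphic to $T$ as directed graphs. Return the roots of $K$ of them, or of all if there are fewer.

THEOREM 2. *(Shortlists) Fix $1/2<p\le1$. For $v\ge n/2$ and $K\ge1$, the list returned by Strategy 2 contains the maximum with probability at least $c\,\Psi(\rho K)$.*

PROOF. We first analyze an ideal run, in which extra random votes are supplied if $V>v$. Step 2 then produces a $\sigma$-sample. We have $\min(\rho,1)/4\le\sigma\le\rho/2$ and $\sigma n\ge1/4$. So the number $N$ of survivors satisfies $1/4\le\sigma N<4$.

By Lemma 4, the maximum survives with probability at least $c$. Condition on this event and on the set of survivors. By symmetry, their ranking is uniform. The votes among them form a $\sigma$-sample, whose graph we call $G$.

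If $x\ge x_0$, Step 4 succeeds with probability $\min(1,K/N)\ge x_0/16$, which suffices.

Now let $x<x_0$, $L=\varepsilon\ln(1/x)$ and $s=|T|\le L$. Here $K/(2x)=1/(2\rho)\le N\le16/\rho$. By taking $x_0$ small in terms of $\varepsilon$, we ensure $L\ge1$, $s^2\le N/16$ and $x\le1/16$. In particular, $\sigma\le1/4$.

Let $J$ be the number of components of $G$ isomorphic to $T$. There are $N(N-1)\cdots(N-s+1)/|\operatorname{Aut}T|$ placements of $T$ on the survivors. A placement is such a component when three things happen.

- Its $s-1$ pairs receive votes. This has probability $\sigma^{s-1}$.
- No other pair touching it receives a vote. This has probability at least $(1-\sigma)^{sN}\ge e^{-8s}$.
- Its votes point toward the root. A uniform ranking agrees with all arcs of $T$ with probability $1/\prod_w|T_w|$, by the hook formula for trees [11]. The votes are all correct with probability at least $2^{-s}$.

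By Lemma 5(b), there is an absolute constant $C_1$ with
$$\mu=E\,J\ge\frac{N(N\sigma/2)^{s-1}e^{-8s}2^{-s}}{\beta(T)}\ge Ne^{-C_1s}.$$
Set $\varepsilon=1/(2C_1)$. Then $\mu\ge N\sqrt x\ge K/(2\sqrt x)\ge2K$.

Two different placements can both be components only if they are disjoint. The relative rankings on disjoint sets are independent. So the joint probability for two disjoint placements is the product of their probabilities divided by $(1-\sigma)^{s^2}\ge3/4$. Hence $E\,J^2\le\mu+\frac43\mu^2\le2\mu^2$. The Paley–Zygmund inequality gives $P(J\ge K)\ge P(J\ge\mu/2)\ge1/8$.

Given $G$, each returned root is the maximum with probability $\varphi(T)/N$, by (4). These events are disjoint. By Lemma 5(c) and (1), Step 5 succeeds with probability at least
$$\frac{K\varphi(T)}{8N}\ge c\,x\,g(L)\ge c\,\Psi(x).$$

So the ideal run succeeds with some probability $q\ge c\,\Psi(\rho K)\ge c/n$. Let $\eta=P(V>v)$, which is at most $(e/4)^{v/2}\le(e/4)^{n/4}$ by the Chernoff bound. The actual run succeeds with probability at least $\max(q-\eta,\ \eta/n)$. If $\eta\le q/2$, we are done. Otherwise $(e/4)^{n/4}\ge c/n$, which forces $n\le C$, and then $\eta/n\ge cq$. □

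Strategy 2 runs in polynomial time and does not use $p$. Taking $K=1$ completes the proof of Theorem 1.

> For fixed $p<1$ and any fixed multiplier $a$, the optimal success probability with $av$ noisy random votes is a vanishing fraction of that with $v$ error-free ones, as $\rho\to0$ with $v\ge n/2$.

Indeed, $\kappa=1$ for error-free votes, so Theorem 1 shows that the ratio is of order $\kappa^{\log^*(1/\rho)}$.

## 3. NEXT VOTES PROBLEM

We now let the system choose some of the votes. Throughout this section, $1/2<p<1$.

> PROBLEM 2 (NEXT VOTES). *Given the $v$ random votes, request at most $b$ further votes, each correct independently with probability $p$, and then name the maximum.*

A *one-shot* strategy submits all its requests together, as in [9]. An *adaptive* strategy sees each answer before making its next request. Let $P^*_{\rm one}(n,v,b)$ and $P^*_{\rm ad}(n,v,b)$ be the optimal success probabilities, averaged over the initial votes.

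THEOREM 3. *(Value of Next Votes) Fix $1/2<p<1$. For all $n\ge2$, $v\ge n/2$ and $b\ge0$,*
$$P^*_{\rm one}(n,v,b)\asymp\Psi\big(\rho\sqrt{b+1}\big),\qquad P^*_{\rm ad}(n,v,b)\asymp\Psi\big(\rho(b+1)\big).$$
*The lower bounds are attained by randomized polynomial-time strategies that do not use $p$.*

The difficulty in the upper bounds is that $b$ answers have $2^b$ possible outcomes, and they can promote objects that appear in none of the new votes. The next lemma limits this effect.

LEMMA 6. *(Indirect Evidence) Let $\Gamma_u$ be a tree, and let $U$ be a set of objects that omits $u$ and meets at most two branches of $u$. Given the times of all objects in $U$, the density of $X_u$ is at most $(1-\kappa)^{-2}H_u$ at every $t\ge0$.*

PROOF. Delete the branches that meet $U$, and let $h$ be the density of $X_u$ in the remaining tree. By Lemma 1(a), $h\le H_u$. Each deleted branch is joined to $u$ by one arc, whose factor in (2) lies in $[1-\kappa,1]$. So the conditional density is proportional to $h(t)m(t)$ for a function $m$ with values in $[(1-\kappa)^2,1]$. The normalizing constant is at least $(1-\kappa)^2$. □

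In both upper bounds, let $x$ be the argument of $\Psi$. We may assume $x\le1/60$, and hence $\rho\le1/60$. We use the oracle and the notation $G,N,\theta,Y,Z$ of Section 2.3, with $L=2\ln(e/x)$. Lemma 3 then gives
$$E\,Y\le CNx^2g(L)^2.\tag{6}$$
We also make the new votes error-free, since a strategy can add noise itself. We fix the strategy's random choices and all information outside $G$. Requests and guesses involving objects outside $G$ are then useless, so we assume there are none.

### 3.1 Upper Bound for One-Shot Strategies

Here $x=\rho\sqrt{b+1}$. Fix $G$. Let $Q$ be the set of distinct requested pairs and $U$ the set of their endpoints. Let $A_u$ be the event that the strategy names $u$. These events are disjoint, and are determined by the answers on $Q$.

Call $u$ *special* if it lies in $U$, or lies in a cyclic component, or lies in a tree component and has at least three branches that meet $U$. In each tree component, consider the smallest subtree containing its members of $U$. The leaves of this subtree lie in $U$, and objects of the third kind have degree at least three in it. So there are at most $|U|\le2b$ of them, and at most $4b$ special objects in tree components.

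**Objects That Are Not Special:** For such $u$, the event $A_u$ is determined by the times in $U$. By (4) and Lemma 6,
$$N\,P_G(u\text{ is the maximum},A_u)\le CH_u\,P_G(A_u).\tag{7}$$

**Special Objects:** Fix $\tau>0$. Let $R_u$ be the event that $X_w\le\tau$ for some $w$ with $w\to u$ or $\{u,w\}\in Q$.

Take a configuration in $A_u\setminus R_u$ with $X_u=0$, and raise $X_u$ to any $t\le\tau$. No answer on $Q$ changes. In (2), the factors of arcs into $u$ stay equal to 1, and those of arcs out of $u$ can only increase. So the joint density is multiplied by at least $e^{-t}$. Integrating over $t$ and the other times gives
$$P_G(A_u)\ge(1-e^{-\tau})\,f_u(0)\,\big(\nu_u(A_u)-\nu_u(R_u)\big).$$

Next, we have
$$\nu_u(R_u)\le\tau\Big(\frac{H_u}{\kappa}+\sum_{w:\{u,w\}\in Q}H_w\Big).$$
If $\Gamma_u$ is a tree, this follows from Lemma 1(b) and $\sum_{w\to u}H_w\le H_u/\kappa$. If $\Gamma_u$ is cyclic, the first term follows instead from (3) applied to $\Gamma_u-u$.

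Combining the last two displays with (4), $f_u(0)\le H_u$ and $1/(1-e^{-\tau})\le1+1/\tau$, we get
$$N\,P_G(u\text{ is the maximum},A_u)\le\Big(1+\frac1\tau\Big)P_G(A_u)+\tau H_u\Big(\frac{H_u}\kappa+\sum_{w:\{u,w\}\in Q}H_w\Big).\tag{8}$$

**Summation:** Let $D=\max_uH_u^2+\sum_{u\text{ special}}(1+\deg_Qu)H_u^2$. Sum (7) and (8) over the objects, using $2H_uH_w\le H_u^2+H_w^2$. With $\tau=D^{-1/2}$, this gives
$$N\,P_G(\text{success})\le C\max_uH_u+1+\frac1\tau+\frac{\tau D}{\kappa}\le C\sqrt D .$$
The degrees in $Q$ sum to at most $2b$, and each is at most $\min(N-1,b)$. Separating ordinary objects, exceptional objects and objects in cyclic components,
$$D\le(6b+1)\theta^2+(N+1)Y+(b+2)Z .$$
The right side does not depend on $Q$. Since $N^2x^2\le b+1$, Lemma 3 and (6) bound its expectation by $C(b+1)g(L)^2$. By Jensen's inequality and (1),
$$P^*_{\rm one}(n,v,b)\le\frac{C\sqrt{b+1}\,g(L)}N\le Cx\,g(L)\le C\,\Psi(x).\qquad□$$

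### 3.2 Upper Bound for Adaptive Strategies

Here $x=\rho(b+1)$. We allow the strategy to *inspect* an object of $G$, that is, to learn its exact time. Two inspections simulate a vote. We also make the strategy inspect its final guess. It then suffices to bound the probability that the maximum is inspected. No object needs to be inspected twice.

**Extra Inspections:** Suppose the strategy wants to inspect $w$ in a tree component that already contains inspected objects. Let $R$ be the smallest subtree containing those objects. We first inspect the vertex of $R$ nearest to $w$, and then $w$, skipping any repeats.

Adding $w$ extends $R$ by a path attached at that nearest vertex. By induction, every vertex of degree at least three in $R$ has been inspected. So each uninspected object in a tree component always has at most two branches containing inspected objects, and Lemma 6 applies at every inspection in a tree component. The total number of inspections is at most $k=4b+2$.

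**Two Unlikely Events:** By (4) and Lemma 1(b), the maximum lies in a cyclic component with probability at most $E\,Z/N\le C/N$.

By the Cauchy–Schwarz inequality, the total size of the $k$ largest components is at most $(k\sum_u|\Gamma_u|)^{1/2}$. By Markov's inequality and Lemma 3, this exceeds $N/2$ with probability at most $Ck/N$.

**The Remaining Case:** Fix a graph $G$ whose $k$ largest components hold at most $N/2$ objects. Suppose that $u$, in a tree component, is about to be inspected. The history determines which objects have been inspected, and conditioning on it amounts to conditioning on their times.

The components that contain neither $u$ nor an inspected object hold at least $N/2$ objects. Given the history, their earliest time $M$ is independent of $X_u$, and by (3) it has mean at most $2/N$. By Lemma 6,
$$P_G(u\text{ is the maximum}\mid\text{history})\le P_G(X_u<M\mid\text{history})\le CH_u/N .$$
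On every run, the scores $H_u$ of the inspected objects in tree components sum to at most $k\theta+Y$. Summing over inspections and adding the two unlikely events,
$$P^*_{\rm ad}(n,v,b)\le\frac{C(k+k\theta+E\,Y)}N\le C\big(x\,g(L)+x^2g(L)^2\big).$$
Since $x\,g(L)\le xL\le2$, this is at most $C\,\Psi(x)$ by (1). □

### 3.3 Selection and Evaluation of the New Votes

For the lower bounds in Theorem 3, we obtain a list of at most $K$ objects from Strategy 2. We then use the budget to find the greatest listed object with probability at least $c$, whatever the true ranking. By Theorem 2, the overall success probability is at least $c\,\Psi(\rho K)$.

**One-Shot Strategy:** Let $K$ be the largest integer with $\binom K2\le b$, so that $K\asymp\sqrt{b+1}$. Request one vote on every pair in the list. The answers form a $\sigma$-sample with $\sigma=1$. Strategy 1 reduces the list to at most three objects, and by Lemma 4 it keeps the greatest with probability at least $c$. Name one of these objects at random.

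**Adaptive Strategy:** Let $K$ be the largest power of two with $3(K-1)\le b$, so that $K\asymp b+1$. Following Feige et al. [6], run a knockout tournament on the list, with byes if necessary. Decide each match of round $j$ by a majority of $2j-1$ votes. This uses at most $3(K-1)$ votes. By Hoeffding's inequality, the greatest listed object wins with probability at least
$$\prod_{j\ge1}\big(1-e^{-(2p-1)^2(2j-1)/2}\big)>0 .$$
This completes the proof of Theorem 3. □

> For fixed $1/2<p<1$ and $v\ge n/2$, Complete Tournament vote selection with ML scoring is within a constant factor of the best one-shot strategy, on average over the initial votes.

Indeed, that heuristic runs a round robin on the $K\asymp\sqrt{b+1}$ objects with the highest scores. With ML scores, its list is at least as likely to contain the maximum as our list of the same size. ML evaluation of the answers is also at least as good as ours.

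## 4. RELATED WORK

The two problems, the random-vote experiments, and the Iterative and Complete Tournament heuristics come from Guo et al. [9]. Young [16] discussed the difference between the most likely winner and the top of the most likely ranking. Procaccia et al. [13] studied sets that are most likely to contain the winner. We know of no earlier determination of the order of $P^*$, $P^*_{\rm one}$ or $P^*_{\rm ad}$ in the range where these probabilities are small.

The closest statistical results concern noisy sorting, studied by Braverman and Mossel [3]. Mao, Weed and Rigollet [12] consider our sampling scheme in a model that includes ours. For fixed noise, they show that the minimax Kendall distance is of order $\min(n/\rho,n^2)$. Given at least a large constant times $n\log n$ votes, they also locate every object within $O(\rho^{-1}\log n\log\log n)$ ranks. For $\rho\le1$, guessing within that window finds the maximum with probability $\Omega(\rho/(\log n\log\log n))$. Theorem 1 removes the dependence on $n$, shows that the optimum exceeds $\rho$ by an unbounded factor, and supplies the matching upper bound. Work on top-$k$ recovery from random comparisons [4, 14] seeks conditions for success with high probability.

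When all comparisons are chosen adaptively, Feige et al. [6] find the maximum with constant probability using $O(n)$ noisy votes, so noise costs only a constant factor there. Braverman, Mao and Weinberg [2] study noisy selection in few rounds. Strategy 1 combines familiar ideas: halving with fresh samples [5] and comparing against a small reference set [2]. We claim no novelty for that step.

Iterated logarithms are known to arise in sparse random graphs. For fixed $r$ and constant average degree, the largest ball of radius $r$ has size of order $\ln n$ divided by the $(r+1)$-fold logarithm of $n$. This is due to Garapaty et al. [8], and Frieze and Raut [7] found the leading constant. The expression $n_{\ell+1}\ln(n_{\ell+1}/n_\ell)$ in Lemma 2 appears in their analysis, and our towers have the same kind of rapidly decreasing degrees as their extremal neighborhoods. We let the depth grow with $n$, and we relate these trees to posterior probabilities in both directions through the damping factor $\kappa$.

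Finally, representing a random ranking by continuous coordinates is standard for partial orders [15]. Aires and Kahn [1] use the density of a coordinate at zero in that error-free setting. Identity (4) is its counterpart for noisy votes.

## 5. CONCLUSION

For fixed worker accuracy $1/2<p<1$ and at least $n/2$ uniformly random votes, one function $\Psi$ describes both problems of [9] up to constant factors. Its argument is $\rho$ for the Judgment Problem, $\rho\sqrt{b+1}$ for one batch of new votes, and $\rho(b+1)$ for adaptive votes. The number of objects enters only through the edge coverage $\rho$. Although the exact formulations in [9] are NP-hard, polynomial-time strategies come within a constant factor of the optimum on these random instances.

Our constants are very large, and $\log^*$ is nearly constant at practical sizes. The Tower strategy therefore shows that the rate is attainable, and we do not propose it for deployment. We have not determined the rates of the four Judgment heuristics of [9] in their original form, or the behavior when $p$ approaches $1/2$ as $n$ grows.
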